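# Metric Learning without a Model Class: Optimal Rates from Learned Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness bounds for pairwise learning require a partition of the sample space, fixed in advance, on whose cells the loss is nearly constant. We show that a metric can be learned without such a partition and without any restriction on the embedding map. The distribution is arbitrary, and the loss is any known bounded function of two points and their distance that is Lipschitz in the distance. For embeddings into the unit ball of $\mathbb R^d$, the minimax excess risk is $\sqrt{\min\{d,\sqrt n\}/n}$ up to subpolynomial factors. In unbounded dimension, $\varepsilon^{-4+o(1)}$ examples are therefore necessary and sufficient. For metrics of negative type the rate has exact order $1/\sqrt{\ln n}$. General metrics are learnable, but not at a polynomial rate. The upper bounds come from one algorithm that learns the partition itself. The Euclidean lower bound encodes a tensor code in the first-order deformations of a rigid point configuration.

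**Keywords:** Pairwise learning, Metric learning, Algorithmic robustness, Minimax rates

## 1. Introduction

Generalization bounds for metric learning usually restrict either the model or the data. Complexity bounds restrict the embedding map, for instance to a linear map of small norm. Robustness bounds (Xu and Mannor, 2012; Bellet and Habrard, 2015) require the data to fall into few cells on which the loss hardly varies. Wu et al. (2025) replace the number of cells by the number of occupied cells. In high dimension, however, each example may occupy its own cell.

This leaves a basic question open. *If neither the data nor the embedding map is restricted, can a nearly optimal metric be learned, and from how many examples?* Uniform convergence fails here, because an unrestricted map can take any values outside the sample. What helps is the pairwise structure: a new point can be placed by comparing it with the training points.

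We show that learning is possible and that its cost depends on the geometry of the target space.

| Model space | Minimax excess risk | Examples for accuracy $\varepsilon$ |
|---|---|---|
| Euclidean, dimension $d\le\sqrt n$ | $\sqrt{d/n}$, up to $d^{o(1)}\ln^3 n$ | about $d/\varepsilon^2$ |
| Euclidean, unbounded dimension | $n^{-1/4+o(1)}$ | $\varepsilon^{-4+o(1)}$ |
| Negative type | $\Theta(1/\sqrt{\ln n})$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| All metrics | $o(1)$, at least $e^{-O(\sqrt{\ln n})}$ | finite, superpolynomial |

The learned metric is defined on the whole sample space, so the loss between a new point and a training point must be computable. This holds in multidimensional scaling and in embedding from a known affinity. We make no claim about predicting unobserved labels, or about running time.

## 2. Related Work

### 2.1. Related work on algorithmic robustness

Xu and Mannor (2012) introduced robustness, and Bellet and Habrard (2015) adapted it to pairs. Kawaguchi et al. (2022) and Wu et al. (2025) give bounds in terms of occupied cells, for pointwise and pairwise losses respectively. In all of these works the partition is independent of the sample.

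### 2.2. Related work on sampling of pairwise objectives

Goldreich et al. (1998) and Alon et al. (2003) showed that a small random subproblem approximates a dense optimization problem over a fixed alphabet. The former also extend solutions from a sample. Bender and Krauthgamer (2026) obtain the optimal sample size $O(\varepsilon^{-2})$ for the value of Max-Cut, and Bei and Wu (2026) treat dense constraint satisfaction.

The closest work is that of Barak et al. (2011). Using dimension reduction, they estimate the optimal *value* of vector programs with Lipschitz payoffs from polynomially many points, with an unspecified exponent. We use the same dimension reduction. Demaine et al. (2021) connect multidimensional scaling with dense constraint satisfaction, and Bengio et al. (2003) give out-of-sample formulas for spectral embeddings. For general metrics, related questions are local repair (Austin and Tao, 2010) and metric testing (Tan and Teske, 2026).

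## 3. Preliminaries

Let $\mathcal Z$ be a countable sample space. Countability only avoids measurability questions, and no bound depends on $|\mathcal Z|$. A *loss* is a function $g:\mathcal Z\times\mathcal Z\times[0,2]\to[-1,1]$ that is symmetric in its first two arguments and 1-Lipschitz in the third. The risk of a pseudometric $\rho$ is

$$\mathcal L(\rho)=\mathbb E_{z,z'\sim\mu}\,g(z,z',\rho(z,z')).$$

A possibly randomized algorithm $\mathcal A$ knows $\mathcal Z$ and $g$. It receives a sample $\mathbf s$ of $n\ge8$ independent points from the unknown distribution $\mu$.

**Example 1** Multidimensional scaling of a dissimilarity $\delta(z,z')\in[0,2]$ uses $g=(\rho-\delta)^2/4$.

**Example 2** Contrastive embedding with an affinity $w(z,z')\in[0,1]$ uses $g=\frac12[w\rho+(1-w)(1-\rho)_+]$.

We consider three model spaces.

- $\mathcal F^d_{\rm euc}$ contains $\rho(z,z')=\|\phi(z)-\phi(z')\|$ for every map $\phi$ into the unit ball of $\mathbb R^d$. For $d=\infty$ the target is $\ell_2$.
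- $\mathcal F_{\rm neg}$ contains every $\rho(z,z')=\frac12\|\phi(z)-\phi(z')\|^2$ that satisfies the triangle inequality, where $\phi$ maps into the unit ball of $\ell_2$. These are metrics of negative type. On the sphere, $\rho$ is the cosine distance.
- $\mathcal F_{\rm all}$ contains all pseudometrics with values in $[0,1]$.

**Definition 1 (Minimax excess risk)** With the infimum over algorithms whose output $\mathcal A_{\mathbf s}$ lies in $\mathcal F$, let

$$\mathcal E_n(\mathcal F)=\sup_{\mathcal Z,g}\ \inf_{\mathcal A}\ \sup_\mu\Big(\mathbb E\,\mathcal L(\mathcal A_{\mathbf s})-\inf_{\rho\in\mathcal F}\mathcal L(\rho)\Big).$$

Pairs with $z=z'$ contribute equally to the risk of every model. In upper bounds we may therefore assume $g(z,z,\cdot)=0$. The letter $C$ denotes absolute constants.

## 4. Learned Partitions and Generalization

### 4.1. Euclidean metrics

**Theorem 2 (Main result)** *Let $1\le d\le\infty$ and $d_n=\min\{d,\sqrt n\}$. Then*

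$$\mathcal E_n(\mathcal F^d_{\rm euc})\le C\ln^3n\,\sqrt{d_n/n}.$$

*Conversely, for every $\alpha\in(0,1)$ there is $d_0$ such that, whenever $d_n\ge d_0$,*

$$\mathcal E_n(\mathcal F^d_{\rm euc})\ge\sqrt{d_n^{1-\alpha}/n}.$$

*In particular, $\mathcal E_n(\mathcal F^\infty_{\rm euc})=n^{-1/4+o(1)}$.*

**Remark 3 (Comparison)** The bound stated by Wu et al. (2025) has leading terms $\epsilon(\mathbf s)+O(\sqrt{T\ln K/n})$. Here $\epsilon(\mathbf s)$ is the oscillation of the loss on a fixed partition into $K$ cells, of which $T$ are occupied. For general $g$, small oscillation forces $T$ to be close to $n$. Theorem 2 involves none of these quantities. It concerns a specific algorithm, whereas robustness bounds cover every robust algorithm.

### 4.2. Learning the partition

Let $K\ge2$, and let $h:(\mathcal Z\times[K])^2\to[-1,1]$ be symmetric with $h((z,a),(z,b))=0$. A map $\phi:\mathcal Z\to[K]$ is a labelled partition, with risk

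$$\mathcal L(\phi)=\mathbb E\,h((z,\phi(z)),(z',\phi(z'))).$$

For a distribution $\pi$ on $\mathcal Z$, let $\Pi(\pi)$ be the set of distributions on $\mathcal Z\times[K]$ with first marginal $\pi$. Write $\nu(F)$ for an integral and put $F_\nu(x)=\int h(x,x')\,d\nu(x')$. By symmetry, $\nu(F_{\nu'})=\nu'(F_\nu)$. Let $\max F$ be the function $z\mapsto\max_aF(z,a)$, and define $\min F$ likewise.

**The algorithm.** Split the sample into four blocks of size $m=\lfloor n/4\rfloor$. Let $\mu_1,\mu_2,\mu_3$ be the empirical measures of the first three blocks, and let $z_1,\dots,z_m$ be the fourth.

1. Choose $\nu_1\in\Pi(\mu_1)$ and $\nu_2\in\Pi(\mu_2)$ to minimize
$$J=\nu_1(F_{\nu_2})+\mu_3\big(\max(F_{\nu_1}-F_{\nu_2})\big).$$
2. For $t=1,\dots,m$, define $\tau_t\in\Pi(\mu_3)$ by
$$\tau_t(b\mid y)\propto\exp\Big(\sqrt{\tfrac{\ln K}m}\sum_{s<t}\big[h(x_s,(y,b))-F_{\nu_2}(y,b)\big]\Big).$$
Let $\phi_t(z)$ minimize $(F_{\tau_t}+F_{\nu_2})(z,\cdot)$, and put $x_t=(z_t,\phi_t(z_t))$.
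3. Output $\phi(z)=\phi_{t(z)}(z)$, where the indices $t(z)$ are independent and uniform on $[m]$.

**Theorem 4** *The output satisfies*

$$\mathbb E\,\mathcal L(\phi)\le\inf_{\phi'}\mathcal L(\phi')+C\delta_n,\qquad\delta_n=\Lambda\ln n\sqrt{\frac{\ln(Kn)}n},$$

*where one may always take $\Lambda=\sqrt{2\ln K}$. Suppose further that $h((z,a),(y,b))=g(z,y,\vartheta(a,b))$, where $\vartheta(a,b)=\|v_a-v_b\|^2\le2$ for vectors $v_a$ in a Hilbert space. Then one may take $\Lambda=C\ln^{3/2}n$.*

In the second case $\Lambda$ does not depend on $K$. This gives the sharp dependence on $d$ in Theorem 2.

## 5. Applications to Other Geometries

### 5.1. Negative type and general metrics

**Theorem 5** *For all large $n$,*

$$\frac{1}{C\sqrt{\ln n}}\le\mathcal E_n(\mathcal F_{\rm neg})\le\frac C{\sqrt{\ln n}}.$$

*The lower bound holds for a loss that is linear in the distance.*

**Theorem 6** *We have $\mathcal E_n(\mathcal F_{\rm all})\to0$, and $\mathcal E_n(\mathcal F_{\rm all})\ge e^{-C\sqrt{\ln n}}$ for all large $n$.*

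### 5.2. Theoretical Comparisons

The subsampling theorem of Blanc and Valiant (2024), specialized to pairs, estimates an optimal value over $K$ labels from $O(\ln^2K/\varepsilon^4)$ points. After dimension reduction, $\ln K=\tilde O(\varepsilon^{-2})$, which gives $\tilde O(\varepsilon^{-8})$ for Euclidean metrics. Theorem 2 learns an embedding of the whole space from $\tilde O(\varepsilon^{-4})$ points, and the exponent 4 is optimal for that task.

Theorem 5 shows that the exponential sample sizes familiar from robustness analysis are sometimes unavoidable. If the triangle inequality is dropped from the definition of $\mathcal F_{\rm neg}$, Theorem 2 applies after rescaling the loss. That single constraint raises the sample complexity from polynomial to exponential.

## 6. Proof

For a class $\mathcal G$ of functions with values in $[-1,1]$, the sequential Rademacher complexity is

$$\mathfrak R_T(\mathcal G)=\sup\ \mathbb E\sup_{G\in\mathcal G}\frac1T\sum_{t\le T}\epsilon_tG(x_t).$$

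Here the $\epsilon_t$ are independent signs, and the outer supremum is over all choices of $x_t$ as a function of $\epsilon_1,\dots,\epsilon_{t-1}$. We use the following forms of the finite-class, contraction and covering bounds for this quantity.

**Proposition 7 (Rakhlin et al., 2015)**

*(i) A class of $K$ functions has $\mathfrak R_T\le\sqrt{2\ln K/T}$.*

*(ii) If $\|p_x\|\le1$ in a Hilbert space and each $\psi_x$ is $L$-Lipschitz, then $\{x\mapsto\psi_x(\langle p_x,q\rangle):\|q\|\le1\}$ has $\mathfrak R_T\le CL\ln^{3/2}(eT)/\sqrt T$.*

*(iii) If $0<\gamma\le1$ and $\mathfrak R_T(\mathcal G)<\gamma/2$, then on any $N$ points $\mathcal G$ has a $\gamma$-cover in supremum norm of size at most $(2eN/\gamma)^T$.*

The hypothesis of (iii) makes the sequential fat-shattering dimension at scale $\gamma$ smaller than $T$, so their covering bound applies.

### 6.1. Proof of Theorem 4

For either choice of $\Lambda$, every $y\in\mathcal Z$ and every $T\le n$,

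$$\mathfrak R_T\big(\{h(\cdot,(y,b)):b\in[K]\}\big)\le\Lambda/\sqrt T.\tag{6.1}$$

The first case is Proposition 7(i). In the second, translate so that $\|v_a\|^2\le2$. Then $\vartheta(a,b)=9\langle p_a,q_b\rangle$ for the vectors $p_a=\frac13(\|v_a\|^2,1,\sqrt2v_a)$ and $q_b=\frac13(1,\|v_b\|^2,-\sqrt2v_b)$. Both have norm at most 1, so Proposition 7(ii) applies.

The next lemma treats each point–label pair as one point, as in the multiclass analysis of Lei et al. (2019).

**Lemma 8** *Fix distributions $\pi,\pi'$ on $\mathcal Z$ and two signs, and let $\mathcal G=\{\frac12(\pm F_\nu\pm F_{\nu'}):\nu\in\Pi(\pi),\nu'\in\Pi(\pi')\}$. If $\hat\mu$ is the empirical measure of $m$ independent points from $\mu$, then*

$$\mathbb E\sup_{G\in\mathcal G}|(\mu-\hat\mu)(\max G)|\le C\delta_n.$$

**Proof** We have

$$\sup_{\nu\in\Pi(\pi)}\sum_t\epsilon_tF_\nu(x_t)=\int\max_b\sum_t\epsilon_th(x_t,(y,b))\,d\pi(y).$$

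Hence (6.1) gives $\mathfrak R_T(\mathcal G)\le\Lambda/\sqrt T$. For $4\Lambda/\sqrt m\le\gamma\le1$, apply Proposition 7(iii) with $T=\lfloor16\Lambda^2/\gamma^2\rfloor$ to the $mK$ point–label pairs of the sample. The resulting cover has logarithmic size at most $C\Lambda^2\gamma^{-2}\ln(Kn)$. Taking maxima over labels gives a $\gamma$-cover of $\{\max G\}$. Symmetrization and Dudley's entropy integral, truncated at $4\Lambda/\sqrt m$, give the claim. ■

**Proof [Proof of Theorem 4]** The argument is a form of approachability (Blackwell, 1956). Let $\lambda_t$ be the law of $(z,\phi_t(z))$ for $z\sim\mu$, and let $\nu=\frac1m\sum_t\lambda_t\in\Pi(\mu)$. Since $h$ vanishes when $z=z'$, the mean of $\mathcal L(\phi)$ over Step 3 is

$$\nu(F_\nu)\le\mu\big(\max(F_\nu-F_{\nu_2})\big)+\nu(F_{\nu_2}).$$

Apply Lemma 8 to the third block with $(\pi,\pi')=(\mu,\mu_2)$. It lets us replace $\mu$ by $\mu_3$ in the first term, at expected cost $C\delta_n$.

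Now condition on the first three blocks. For each $(y,b)$, the variables $h(x_t,(y,b))-F_{\lambda_t}(y,b)$ are bounded martingale differences. Azuma's inequality and the regret bound for exponential weights give, for each $y$ in the third block,

$$\mathbb E\max_b(F_\nu-F_{\nu_2})(y,b)\le\frac1m\sum_t\mathbb E\sum_b\tau_t(b\mid y)(F_{\lambda_t}-F_{\nu_2})(y,b)+C\sqrt{\tfrac{\ln K}m}.$$

Averaging over $y$ and using symmetry, we obtain

$$\mathbb E\,\mathcal L(\phi)\le\frac1m\sum_t\mathbb E\big[\lambda_t(F_{\tau_t}+F_{\nu_2})-\tau_t(F_{\nu_2})\big]+C\delta_n.$$

By the choice of $\phi_t$, the first term in the bracket equals $\mu(\min(F_{\tau_t}+F_{\nu_2}))$. Apply Lemma 8 to the first block with $(\pi,\pi')=(\mu_3,\mu_2)$ and negative signs. It lets us replace $\mu$ by $\mu_1$, after which this term is at most $\nu_1(F_{\tau_t}+F_{\nu_2})$. Therefore

$$\mathbb E\,\mathcal L(\phi)\le\frac1m\sum_t\mathbb E\big[\nu_1(F_{\nu_2})+\tau_t(F_{\nu_1}-F_{\nu_2})\big]+C\delta_n\le\mathbb EJ+C\delta_n.$$

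Finally, labelling the first two blocks by a fixed $\phi'$ is feasible in Step 1. For this choice the first term of $J$ has mean $\mathcal L(\phi')$. The second has mean at most $C\sqrt{\ln K/m}$ by Hoeffding's inequality. ■

### 6.2. Proof of the upper bound in Theorem 2

Let $D=\lceil d_n\rceil$. If $d>D$, apply to a given embedding a matrix with $D$ rows and independent $N(0,1/D)$ entries, and then project onto the unit ball. Each distance changes by at most $4\sqrt{2/D}\le C\sqrt{d_n/n}$ in expectation. So it suffices to compete with embeddings into $\mathbb R^D$.

Round to an $n^{-1/2}$-net of the unit ball, of size $K\le(3\sqrt n)^D$. Euclidean distances are squared Hilbert distances (Schoenberg, 1938). The second case of Theorem 4 thus applies to the net, and it gives excess risk at most $C\ln^3n\sqrt{D/n}$. ■

### 6.3. Proof of the lower bound in Theorem 2

We need two lemmas. The first shows that a loss can force an embedding to be nearly linear.

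**Lemma 9** *Let $f$ and $x$ be independent random points. Suppose that $f$ and a function $u_x$ of $x$ are unit vectors in $\mathbb R^N$, each with mean zero and covariance $I/N$. For a map $\phi$ into a Hilbert unit ball, put*

$$\mathrm{Cor}=-\tfrac N2\,\mathbb E\big[\langle f,u_x\rangle\|\phi(f)-\phi(x)\|^2\big],\quad M=N\,\mathbb E[\phi(f)f^\top],\quad\Delta_x=\phi(x)-Mu_x.$$

*Then $\|M\|_F^2\le N$ and*

$$2(1-\mathrm{Cor})=\mathbb E\|\Delta_x\|^2+\mathbb E(1-\|\phi(x)\|^2)+(1-\|M\|_F^2/N).\tag{6.2}$$

**Proof** The coordinates of $\sqrt Nf$ are orthonormal random variables, so Bessel's inequality gives the first claim. Since both vectors are centred, $\mathrm{Cor}=\mathbb E\langle\phi(x),Mu_x\rangle$. Also $\mathbb E\|Mu_x\|^2=\|M\|_F^2/N$. Expanding $\|\Delta_x\|^2$ gives (6.2). ■

The second lemma shows that inner products of short vectors cannot hit many random targets.

**Lemma 10** *Let $T_1,\dots,T_m$ be independent random finite subsets of $\mathbb R$ with $\mathbb P(\operatorname{dist}(x,T_j)\le2\tau)\le\pi$ for all $x$ and $j$. For fixed vectors $q_j$ and reals $o_j$,*

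$$\mathbb E\sup_{\|p\|\le A}\frac1m\#\{j:\operatorname{dist}(\langle p,q_j\rangle+o_j,T_j)\le\tau\}\le\pi+\frac{2A}{\tau m}\Big(\sum_j\|q_j\|^2\Big)^{1/2}.$$

**Proof** The function $\psi_j(x)=\min\{1,(2-\operatorname{dist}(x+o_j,T_j)/\tau)_+\}$ dominates the $j$th indicator. It is $1/\tau$-Lipschitz, and its mean at each fixed $x$ is at most $\pi$. Symmetrization and contraction bound the expected supremum of $\sum_j(\psi_j-\mathbb E\psi_j)(\langle p,q_j\rangle)$ by $(2A/\tau)\,\mathbb E\|\sum_j\epsilon_jq_j\|$. ■

The plan is to force every optimal embedding in dimension about $D$ to commit to nearly $D^2$ bits, which together are worth nearly $D^{-1/2}$ in risk.

**Step 1: A system of local checks.** We use the folding of tensor codes known from sum-check protocols and relaxed local correction (Meir, 2013; Gur et al., 2020).

Fix an integer $b$ and let $B=8b$. By the Gilbert–Varshamov bound, there is a binary linear code of length $B$, dimension $b$ and relative distance at least $1/4$. We may assume that its first $b$ coordinates are the message. For a large integer $r$, put

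$$I=\{0,\dots,r\}\times[B]^r,\quad D=|I|,\quad R=8^r,\quad\kappa=R^{-4},\quad\lambda=R^{-7},\quad\omega=\sqrt{1-\kappa^2}.$$

Elements of $I$ are *positions*, and the first coordinate of a position is its *layer*. The symbols $\lesssim$ and $\gtrsim$ hide factors of the form $C_Br^C$, and $o(1)$ refers to $r\to\infty$.

A *check* consists of a layer $j$ and an axis-parallel line $\ell\subset[B]^r$. It involves the $2B$ positions $Q=\{j-1,j\}\times\ell$, with layers taken modulo $r+1$. The checks with a given layer and direction form a *family* of $B^{r-1}$ disjoint checks. Every position lies in the same number of checks.

Given an *address* $c\in[b]^r$, a pattern in $\{0,1\}^Q$ is *valid* under the following conditions.

- If $\ell$ has direction $j$, the layer-$j$ part must be a codeword. Every bit of the layer-$(j-1)$ part must equal the $c_j$th bit of that codeword.
- If $j=0$, the layer-0 part must be constant.
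- In all other cases every pattern is valid.

The valid patterns form a linear space over $\mathbb F_2$.

**Step 2: The learning problem.** Give $\mathbb R^{2D}$ the orthonormal basis $(e_i)_{i\in I}$, $(e'_t)_{t\in[D]}$. A *mask* is an element of $\{1/R,2/R,\dots,1\}$. There are three kinds of points.

- An *anchor* is a vector $f\in\{\pm(2D)^{-1/2}\}^{2D}$.
- A *writer* $z$ consists of a *slot* $k=(t,c)\in[D]\times[b]^r$, a bit $\xi$, a sign, and masks $\eta(i,a)$ for $i\in I$ and $a\in\{0,1\}$. Put $u_z=\pm e'_t$ according to the sign.
- A *reader* $y$ has one of three types. A *probe* has a position $i$. A *checker* has a check. A *link* has a position $i$ and masks $\zeta(t,a)$ for $t\in[D]$ and $a\in\{0,1\}$. Let $Q_y$ be the set of positions of $y$. The reader also has a sign for each of them, and $u_y=|Q_y|^{-1/2}\sum_{i\in Q_y}\pm e_i$.

Let $\bar\mu$ give equal mass to the three kinds and to the three reader types, with all other components independent and uniform. For a non-anchor $x$, the vector $u_x$ has mean zero and covariance $I/(2D)$. So Lemma 9 applies with $N=2D$.

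A writer or reader is *active* if all its signs are positive. A link must in addition lie in layer $r$. For an active writer $z$ and an active reader $y$ at distance $\rho$, define the *reading*

$$X(z,y)=G\sqrt{|Q_y|}\,(1-\rho^2/2),\qquad G=\frac{\sqrt D}{\kappa\omega}.$$

The set $P(z,y)$ of allowed readings is, for a probe, a checker and a link respectively,

$$\{\eta(i,a):a=0,1\},\qquad\Big\{\sum_{i\in Q_y}\eta(i,a_i):a\text{ valid for }c\Big\},\qquad\{\eta(i,a)+\zeta(t,a):a=0,1\}.$$

Put $\mathrm{err}=\min\{1,R\operatorname{dist}(X,P)\}$. If $y$ is a probe in layer 0, also put $\mathrm{fee}=\min\{1,R|X-\eta(i,\xi)|\}$. Both are zero wherever they have not been defined.

Define the symmetric loss $g$ by letting $4\sqrt B\,g$ equal

$$\sqrt D\,\langle f,u_x\rangle\rho^2\quad\text{on anchor–non-anchor pairs},$$

$$2\lambda D^{-1/2}\big(R\,\mathrm{err}+12(r+1)\,\mathrm{fee}\big)\quad\text{on writer–reader pairs},$$

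and zero on all other pairs. We have $|\langle f,u_x\rangle|\le\sqrt{B/D}$ and $\lambda R^2/\kappa=1/R$. Hence, for large $r$, the function $g$ is bounded by 1 and is 1-Lipschitz.

Let $\mathrm{Err}$ be the mean of $\mathrm{err}$ over writer–reader pairs. Let $\mathrm{Fee}$ be the mean of $\mathrm{fee}$ over active writers and active layer-0 probes. Such pairs form a fraction $1/(12(r+1))$ of the writer–reader pairs, so

$$\mathcal L=\frac{\Psi-1}{9\sqrt{BD}},\qquad\Psi=1-\mathrm{Cor}+\lambda(R\,\mathrm{Err}+\mathrm{Fee}).\tag{6.3}$$

Both (6.2) and (6.3) remain true if we change the law of $\xi$ given the slot $k$. Together they give

$$\Psi(\phi)=\Psi_0(\phi)+\mathbb E\,\psi_\phi(k,\xi).\tag{6.4}$$

Here $\psi_\phi\ge0$ collects the terms involving a writer, $\Psi_0\ge0$ collects the rest, and neither function depends on that law.

**Step 3: A good embedding.** Assume $d\ge2D+2$. Map each anchor to itself and each other point $x$ to $\omega u_x$. For a writer add $\kappa D^{-1/2}\sum_i\eta(i,0)e_i$, and for a link add $\kappa D^{-1/2}\sum_t\zeta(t,0)e'_t$. Raise all norms to 1, using one extra coordinate for writers and another for readers.

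Every reading is then the allowed value given by the zero pattern. Thus $\mathrm{Err}=0$, $\mathrm{Fee}\le\frac12$ and $\mathrm{Cor}=\omega\ge1-\lambda/R$. The minimum $\Psi^*$ of $\Psi$ under $\bar\mu$ therefore satisfies

$$\Psi^*\le(\tfrac12+\tfrac1R)\lambda\le\lambda.\tag{6.5}$$

**Step 4: An optimal embedding commits to one bit per slot.** Let $\phi$ attain $\Psi^*$, which is possible because $\mathcal Z$ is finite. We show that there are bits $v(k)$ with

$$\mathbb E_k\big[\psi_\phi(k,1-v(k))-\psi_\phi(k,v(k))\big]\ge\lambda/2.\tag{6.6}$$

Put $\theta_x=(1-\|\phi(x)\|^2)/2$, so that

$$1-\rho(z,y)^2/2=\langle\phi(z),\phi(y)\rangle+\theta_z+\theta_y.$$

Say that an active pair *passes* if $\operatorname{dist}(X,P)<1/R$. By (6.2) and (6.5),

$$\mathbb E\|\Delta_x\|^2\lesssim\lambda,\qquad\mathbb E\,\theta_x\lesssim\lambda,\qquad\mathbb P(\text{a pair fails})\lesssim1/R.$$

These bounds also hold conditionally on being active and on any reader type, layer or family, since those events have probability $\gtrsim1$. For the rest of this step all points are active. We denote a probe by its position $i$ and a checker by its check $Q$. For a writer $z$, let $a_z(i)$ be a bit $a$ minimizing $|X(z,i)-\eta(i,a)|$.

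We use the following consequence of Lemma 10 three times. Let $j$ be uniform on $m\gtrsim D$ indices, and let $p$ be a random vector that does not depend on $j$. Suppose that $\mathbb E\|p\|\lesssim\sqrt\lambda$ and $\mathbb E\|q_j\|^2\lesssim\lambda$. Suppose also that, after some conditioning, the $q_j$ and $o_j$ are fixed and the sets $T_j$ are independent. Finally, suppose each $T_j$ has $\lesssim1$ elements, each equal to $\pm$ a uniform mask plus terms independent of that mask. Then

$$\mathbb P\Big(\operatorname{dist}(G\langle p,q_j\rangle+o_j,T_j)\le\tfrac{2B+1}R\Big)\lesssim\frac1R+\frac{R^2\lambda}\kappa\lesssim\frac1R.\tag{6.7}$$

Indeed, Markov's inequality gives $\|p\|\le R\sqrt\lambda$ except with probability $\lesssim1/R$. Apply Lemma 10 with $A=GR\sqrt\lambda$ and $\pi\lesssim1/R$, and average over the conditioning by Jensen's inequality.

*(a) For $Q$ uniform in any family, $a_z|_Q$ is invalid with probability $\lesssim1/R$.*

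Suppose the pattern is invalid while $(z,Q)$ and all $(z,i)$ with $i\in Q$ pass. Then $Y=X(z,Q)-\sum_{i\in Q}X(z,i)$ lies within $(2B+1)/R$ of

$$T_Q=\Big\{\sum_{i\in Q}\big(\eta(i,a_i)-\eta(i,a'_i)\big):a,a'\in\{0,1\}^Q,\ a\ne a'\Big\}.$$

We have $\sqrt{2B}\,u_Q=\sum_{i\in Q}u_i$ and $\phi(z)=Me'_t+\Delta_z$. Hence $Y=G\langle p,q_Q\rangle+o_{t,Q}$, where

$$p=\big(\Delta_z,\ \theta_z/\sqrt\lambda\big),\qquad q_Q=\Big(\sqrt{2B}\,\Delta_Q-\sum_{i\in Q}\Delta_i,\ (\sqrt{2B}-2B)\sqrt\lambda\Big),$$

and $o_{t,Q}$ depends only on $t$ and $Q$. Condition on the slot and on $\xi$. The sets $T_Q$ are independent because the checks in a family are disjoint. Now apply (6.7).

*(b) Let $z,z'$ share a uniform slot and be otherwise independent. For $i$ uniform in layer $r$, we have $\mathbb P(a_z(i)\ne a_{z'}(i))\lesssim1/R$.*

Let $y=(i,\zeta)$ be a random link at $i$. Since $u_z=u_{z'}$ and $u_y=u_i$,

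$$Y'=X(z,y)-X(z,i)-X(z',y)+X(z',i)=G\langle\Delta_z-\Delta_{z'},\Delta_y-\Delta_i\rangle.$$

Suppose that all four pairs pass and that $a=a_z(i)$ differs from $a'=a_{z'}(i)$. Then, for some bits $\tilde a,\tilde a'$, the number $Y'$ lies within $4/R$ of

$$[\eta(i,\tilde a)-\eta(i,a)]-[\eta'(i,\tilde a')-\eta'(i,a')]+[\zeta(t,\tilde a)-\zeta(t,\tilde a')].$$

There are two cases.

- If $\tilde a\ne a$ or $\tilde a'\ne a'$, this expression contains a mask of $z$ or $z'$ at position $i$. Let $T_i$ collect all such expressions. Condition on the slot and on $\zeta$, and apply (6.7) with index $i$, $p=\Delta_z-\Delta_{z'}$ and $q_i=\Delta_y-\Delta_i$.
- Otherwise the expression equals $\pm(\zeta(t,0)-\zeta(t,1))$. Condition on everything except $t$ and $\zeta$. Apply (6.7) with index $t$, $p=\Delta_y-\Delta_i$ and $q_t=\Delta_z-\Delta_{z'}$.

*(c) Propagation to layer 0.*

Let $\gamma_j=\mathbb P(a_z(i)\ne a_{z'}(i))$ for $i$ uniform in layer $j$. Consider a check with layer and direction $j$. Two valid patterns that differ in layer $j-1$ have distinct codewords in layer $j$, so they differ on at least a quarter of that part. By (a), $\gamma_{j-1}-4\gamma_j\lesssim1/R$. With (b), this gives $\gamma_0\lesssim4^r/R$, and hence $\gamma_0=o(1)$.

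Let $i,i'$ be independent and uniform in layer 0. Change $i$ into $i'$ one coordinate at a time, and apply (a) to the families of layer 0. This gives $\mathbb P(a_z(i)\ne a_z(i'))=o(1)$. Hence $\mathbb P(a_z(i)\ne a_{z'}(i'))=o(1)$.

Given the slot $k$, the bits $a_z(i)$ and $a_{z'}(i')$ are independent and identically distributed. Their more likely value $v(k)$ therefore satisfies $\mathbb P(a_z(i)\ne v(k))=o(1)$.

Now condition on $\xi\ne v(k)$, an event of probability $\frac12$. With probability $1-o(1)$, the pair $(z,i)$ passes, $a_z(i)=v(k)$, and $|\eta(i,0)-\eta(i,1)|\ge2/R$. In that case $\mathrm{fee}=1$. Thus $\mathbb E_k\psi_\phi(k,1-v(k))\ge(1-o(1))\lambda$. By (6.4) and (6.5), $\mathbb E_k\psi_\phi(k,v(k))=o(\lambda)$. This proves (6.6).

**Step 5: Symmetry.** Let $\sigma$ assign a bit to each slot, and let $0<\beta\le\frac12$. Define $\mu_\sigma$ like $\bar\mu$, except that $\mathbb P(\xi=\sigma(k)\mid k)=(1+\beta)/2$. By (6.4) and (6.6), the minimum of $\Psi$ under $\mu_v$ is at most $\Psi^*-\beta\lambda/4$. We claim that the same holds under every $\mu_\sigma$.

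Encode $\sigma(t,\cdot)$ along each axis in turn. By linearity, this extends it to a function $w_t:[B]^r\to\{0,1\}$ that is a codeword on every axis-parallel line. Put

$$a_{t,c}(j,i_1,\dots,i_r)=w_t(i_1,\dots,i_j,c_{j+1},\dots,c_r).$$

This string is valid for $c$ on every check. It equals $\sigma(t,c)$ on layer 0 and $w_t$ on layer $r$.

Permute $\mathcal Z$ as follows, with addition modulo 2. In a writer, replace $\xi$ by $\xi+\sigma(t,c)$ and $\eta(i,\cdot)$ by $\eta(i,\cdot+a_{t,c}(i))$. In a link at position $i$ of layer $r$, replace $\zeta(t,\cdot)$ by $\zeta(t,\cdot+w_t(i))$.

This permutation preserves every $u_x$, every set $P(z,y)$, and every target $\eta(i,\xi)$ in layer 0. It therefore preserves $g$. It also maps $\mu_v$ to $\mu_{v+\sigma}$, which proves the claim.

**Step 6: The bits cannot be learned.** Let $L=Db^r$ be the number of slots, and assume $n\ge L$. Draw $\sigma$ uniformly and sample from $\mu_\sigma$, where $\beta=c_0\sqrt{L/n}/\ln(2L)$ for a small absolute constant $c_0$.

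Let $S_k$ be the number of sampled writers in slot $k$ with $\xi=1$, minus the number with $\xi=0$. The posterior mean of $2\sigma(k)-1$ is $m_k=\tanh(S_k\operatorname{artanh}\beta)$, so $|m_k|\le2\beta|S_k|$. By Bernstein's inequality,

$$\mathbb E\max_k|S_k|\le\beta n/L+C\sqrt{n/L}\,\ln(2L).$$

Thus $m_*=\max_k|m_k|$ has mean at most $1/8$ when $c_0$ is small enough.

The posterior mean of $\mathbb P(\xi=1\mid k)$ is $(1+\beta m_k)/2$. All terms in (6.4) are nonnegative. So, for any output of the learner, the posterior mean of $\Psi$ is at least

$$(1-\beta m_*)\Psi^*\ge\Psi^*-\beta\lambda m_*.$$

By Step 5 and (6.3), the expected excess risk is at least

$$\frac{\beta\lambda}{72\sqrt{BD}}\gtrsim\sqrt{\frac{(B/8^{15})^r}n}.$$

Choose $B$ with $B^{\alpha/2}\ge8^{15}$, and take the largest $r$ with $2D+2\le d_n$. Then $d\ge2D+2$ and $n\ge D^2\ge L$, as required. Also $d_n\lesssim B^r$. The bound above therefore exceeds $\sqrt{d_n^{1-\alpha}/n}$ once $d_n$ is large. ■

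### 6.4. Proof of Theorem 5

The two remaining upper bounds use validation. Given $H$ kernels $h$, run the algorithm for each of them on half of the sample. Then select the best output on disjoint pairs from the other half. By Hoeffding's inequality, the selection costs at most $C\sqrt{\ln(2H)/n}$.

**Upper bound.** Let $\rho\in\mathcal F_{\rm neg}$ come from $\phi$, and let $\Sigma=\mathbb E[\phi(y)\phi(y)^\top]$. Then

$$\mathbb E_y|\rho(z,y)-\rho(z',y)|\le\tfrac12\big|\|\phi(z)\|^2-\|\phi(z')\|^2\big|+\|\Sigma^{1/2}(\phi(z)-\phi(z'))\|.$$

Since $\operatorname{tr}\Sigma\le1$, Sudakov's inequality gives a partition into at most $e^{C/\varepsilon^2}$ cells within which the left side is at most $\varepsilon$. Adding at most $2/\varepsilon$ cells, we may assume that each cell is a singleton or has mass at most $2\varepsilon$.

Independently for each cell, draw a representative from $\mu$ conditioned on the cell, and replace every point by its representative. Pairs in different cells contribute at most $2\varepsilon$ to the mean change of distance. Pairs in the same cell contribute at most $4\varepsilon$. So, at a cost of $6\varepsilon$, we may assume that $\rho$ factors through a member of $\mathcal F_{\rm neg}$ on $K=\lceil e^{C/\varepsilon^2}\rceil$ points.

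These $K$-point metrics have an internal $\varepsilon$-net in supremum norm of size at most $(3/\varepsilon)^{K^2}$. Apply Theorem 4 to each member of the net and validate. The excess risk is at most

$$7\varepsilon+C\delta_n+CK\sqrt{\ln(3/\varepsilon)/n}.$$

Take $\varepsilon$ to be a large multiple of $1/\sqrt{\ln n}$, so that $K\le n^{1/4}$.

**Lower bound.** We use the fact that exponentially many random unit vectors form no obtuse angle (Erdős and Füredi, 1983; compare Feige and Schechtman, 2002).

Let $D=2\lceil90\ln n\rceil$. The anchors are the vectors $f=\pm e_i\in\mathbb R^D$. Call a unit vector *full* if all its entries are $\pm D^{-1/2}$, and *half* if exactly $D/2$ entries are $\pm(2/D)^{1/2}$. Let $\pi$ be the equal mixture of the uniform laws on full and on half vectors. Between an anchor $f$ and such a vector $u$, put $g(f,u,\rho)=\frac14\sqrt D\langle f,u\rangle\rho$. Let $g=0$ on other pairs.

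Draw a hidden list of $n^2$ independent vectors from $\pi$. Let $\mu$ be the equal mixture of the uniform laws on the anchors and on the list. With $\mathrm{Cor}$ defined by the formula in Lemma 9, we have $\mathcal L=-\mathrm{Cor}/(8\sqrt D)$.

By Hoeffding's inequality, with probability at least $1-n^4e^{-D/36}\ge1-1/n$, all inner products between distinct support points have absolute value at most $1/3$, except between antipodal anchors. On this event $1-\langle\cdot,\cdot\rangle$ satisfies the triangle inequality on the support. The identity embedding, with all other points mapped to one anchor, is then admissible and has $\mathrm{Cor}=1$. A constant embedding always has risk zero. So the mean optimal risk is at most $-(1-1/n)/(8\sqrt D)$.

Next take any model in $\mathcal F_{\rm neg}$ and evaluate it with $u\sim\pi$. Put $\delta^2=2(1-\mathrm{Cor})$ and $s^2=\|M\|_F^2/D$. By (6.2), $s^2\ge1-\delta^2$.

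Let $u,u'$ be a uniform pair of orthogonal full vectors. Then $u''=(u+u')/\sqrt2$ is a uniform half vector. Each of $\Delta_u,\Delta_{u'},\Delta_{u''}$ has $L_2$ norm at most $\sqrt2\delta$. The law of the triple is invariant under signed permutations of the coordinates, so

$$\|\phi(u)-\phi(u')\|_{L_2}\ge\sqrt2\,s-2\sqrt2\,\delta,\qquad\|\phi(u)-\phi(u'')\|_{L_2}\le\sqrt{2-\sqrt2}\;s+2\sqrt2\,\delta.$$

The second bound also holds with $u'$ in place of $u$. The triangle inequality for $\rho$ now gives $s-2\delta\le\sqrt{2-\sqrt2}\,s+2\sqrt2\,\delta$. Hence $s\le21\delta$, and so $\mathrm{Cor}\le1-1/900$.

A test vector from the list has an unseen index with probability at least $1-1/n$. In that case it has law $\pi$ and is independent of the learner's output. The expected excess risk is therefore at least $1/(7200\sqrt D)-C/n$. ■

### 6.5. Proof of Theorem 6

**Upper bound.** Let $\varepsilon=1/k$ for an integer $k\ge2$. A *table* is a pair of symmetric $K\times K$ matrices $l\le u$, with entries in $\{0,\varepsilon,\dots,1\}$, such that $u_{aa'}\le l_{ab}+l_{ba'}$ for all $a,b,a'$. For $z\ne z'$, let $h((z,a),(z',b))$ be the minimum of $g(z,z',\cdot)$ over $[l_{ab},u_{ab}]$.

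For any labelling, the minimizing distances form a pseudometric. There are finitely many tables for each $K$. By Theorem 4 and validation, it suffices to show that the risk of any $\rho$ can be matched within $4\varepsilon$ by a table with $K\le K(\varepsilon)$.

Represent $\mu$ as an image of Lebesgue measure on $[0,1]$, and colour each pair by $\varepsilon\lfloor\rho/\varepsilon\rfloor$. Apply the multicolour regularity lemma with a small parameter $\eta\le\varepsilon$ (Komlós and Simonovits, 1996; see Lovász, 2012, for the measurable setting). It gives a bounded number of parts such that pairs of parts of total measure at least $1-\eta$ are $\eta$-regular in every colour.

Call a colour *dense* for a regular pair if its density there is at least $\varepsilon^2$. Outside a set of measure $3\varepsilon$, every pair of points has a dense colour. If $\eta$ is small enough in terms of $\varepsilon$, the counting lemma shows that every closed walk on the parts with between 3 and $k+1$ steps, carrying a dense colour on each step, is realized by points.

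Give a step of dense colour $c$ the length $c+\varepsilon$. Let $l_{ab}$ be the least length of a walk from $a$ to $b$ with at least one step, capped at 1. Let $u_{ab}$ be the largest of $l_{ab}$ and the dense colours of $(a,b)$.

The matrix $l$ satisfies the triangle inequality. Suppose $c$ is dense for $(a,a')$ and $l_{ab}+l_{ba'}<1$. The two shortest walks, closed by this step, are realized by points. The triangle inequality for $\rho$ then gives $c\le l_{ab}+l_{ba'}$. So $(l,u)$ is a table.

A pair with a dense colour has distance within $\varepsilon$ of its interval. The partition of $[0,1]$ thus defines a randomized labelling of risk at most $\mathcal L(\rho)+4\varepsilon$. Drawing one label independently for each point of $\mathcal Z$ shows that some deterministic labelling is at least as good.

**Lower bound.** For $m=n^4$ there is a tripartite graph with parts $V_1,V_2,V_3$ of size $m$, in which every edge lies in exactly one triangle, and which has at least $m^2e^{-C\sqrt{\ln m}}$ triangles (Behrend, 1946; Ruzsa and Szemerédi, 1978).

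For $\rho\in[0,1]$, use the loss $(\rho-\frac13)_+$ on edges meeting $V_2$, the loss $1-\rho$ on the other edges, and zero on non-edges. Extend it constantly to $\rho>1$. Every pseudometric pays at least $\frac13$ on each triangle. Its risk under the uniform law is therefore at least $e^{-C\sqrt{\ln n}}$.

Let $\mu$ be uniform on a hidden list of $4n$ independent uniform vertices. With probability at least $1-3/n$ the list spans no triangle. On this event, assign distance $\frac13$ to its edges meeting $V_2$, distance 1 to its other edges, and $\frac23$ to all remaining pairs. This is a metric of risk zero.

With probability at least $3/8$, two test points have distinct unseen indices. They are then independent uniform vertices, independent of the learner's output. The expected excess risk is thus at least $\frac38e^{-C\sqrt{\ln n}}-3/n$. ■

## 7. Conclusion

For a known pairwise loss, a nearly optimal metric can be learned with no restriction on the data or on the embedding map. The partition that robustness analysis assumes can be replaced by a learned one, and the sample size then depends on the target geometry. We determined it up to subpolynomial factors for Euclidean metrics, and up to the constant in the exponent for metrics of negative type.

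Two gaps remain. The Euclidean bounds differ by a factor $d_n^{o(1)}\ln^3n$, and the lower bound uses a nonconvex loss, so particular losses may admit faster rates. For general metrics the rate is undetermined, since the upper bound inherits the size of the regularity partition.
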